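\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Global non-invertibility of Kendall's tau and Spearman's rho for
skew-normal scale mixture copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Once the mixing distribution and the direction of the skewness vector are fixed, a
bivariate skew-normal scale mixture copula has two free parameters, and one may try to
recover them from Kendall's tau and Spearman's rho. We prove that this is never possible
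on the whole parameter space. For every mixing distribution and every direction, an open
set of values of the two rank correlations is attained twice, and the two skewness
magnitudes can be required to lie arbitrarily far apart. These examples have
pseudo-correlation near $\pm1$. For the equi-skew skew-normal copula, inversion fails at
every value of Kendall's tau in $(0,1)$. We also find a threshold between three and four
degrees of freedom above which every sufficiently strongly correlated $t$ copula shares
both rank correlations with an Azzalini--Capitanio skew-$t$ copula having nonzero skewness
and the same degrees of freedom. For normal location-scale mixtures both outcomes occur.
The equi-skew generalized hyperbolic skew-$t$ map is not one-to-one for large degrees of
freedom, whereas for certain two-point mixing distributions the single-skew map is
one-to-one at positive pseudo-correlations.
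\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Kendall's tau, $\tau$, and Spearman's rho, $\rho_S$, are often used to calibrate copula
models, because they can be estimated without a model for the margins. Such a calibration
presupposes that the map from the parameters to the rank correlations is one-to-one. For
elliptical copulas, the identity $\tau=(2/\pi)\arcsin\rho$ settles this for the
pseudo-correlation $\rho$ \cite{Lindskog2003}. Spearman's rho is then free to serve a second
parameter, and \cite{HV2020} use it in this way for the degrees of freedom of the $t$
distribution.

In asymmetric models the natural second parameter is the amount of skewness. Heinen and
Valdesogo \cite{HV2022} compute both rank correlations of the bivariate skew-normal
distribution and use them to estimate its correlation and a common shape parameter.
Lu \cite{Lu2024} obtains formulas for two much larger classes, the \emph{skew-normal scale
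mixtures} and the \emph{normal location-scale mixtures}. They contain, respectively, the
AC skew-$t$ copula of \cite{AC2003} and the generalized hyperbolic (GH) skew-$t$ copula of
\cite{DM2005}.

Section~5 of \cite{Lu2024} asks whether these formulas can be inverted in the most
favorable situation: the mixing distribution is known, and the two skewness parameters are
either equal (\emph{equi-skew}) or one of them is zero (\emph{single-skew}). The Jacobians
are derived there and evaluated numerically for the two skew-$t$ families, with
$\nu\in\{1,4,10\}$ degrees of freedom and skewness below $3$. Vanishing determinants are
reported only for the AC family with $\nu=10$. This leaves room for an invertibility
theorem under suitable conditions on the mixing distribution, such as sufficiently heavy
tails.

We show that, for skew-normal scale mixtures, no condition on the mixing distribution can
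give such a theorem on the whole parameter space. For \emph{every} mixing distribution and
\emph{every} direction of the skewness vector, the Jacobian determinant takes both signs and
an open set of pairs $(\tau,\rho_S)$ is attained twice. Moreover, the worst-case error of
any rule that recovers the skewness from $(\tau,\rho_S)$ is infinite. We are not aware of an
earlier proof of these facts. They concern the information carried by two summaries, and so
differ from the non-identifiability of the unified skew-normal distribution itself studied
in \cite{Wang2023}.

The general examples lie near a Fr\'echet bound, but the failure is not limited to strong
dependence. In the equi-skew skew-normal model of \cite{HV2022} it occurs at every
$\tau\in(0,1)$, so an inversion in that model must be restricted to part of the parameter
space or use further information. For the AC skew-$t$ copula we find a threshold
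$\nu^*\in(3,4)$. When $\nu>\nu^*$ and the dependence is strong, the two rank correlations
need not reveal whether the skewness is zero. When $1<\nu<\nu^*$, they need not distinguish
arbitrarily small from arbitrarily large skewness. The location-scale class behaves
differently, and we give one non-invertible and one invertible example in it.

Section~\ref{sec:models} sets up the models. Sections~\ref{sec:msn} and~\ref{sec:mn} state
the results for the two classes, Section~\ref{sec:conclusion} discusses their scope, and
Section~\ref{sec:proofs} contains the proofs.

Our notation follows \cite{Lu2024}. The standard normal pdf and cdf are $\phi$ and $\Phi$,
and their bivariate versions with correlation $\rho$ are $\phi_2(\cdot\,;\rho)$ and
$\Phi_2(\cdot\,;\rho)$. The variables $W,W_1,W_2,W_3$ are i.i.d.\ with distribution $F$ on
$(0,\infty)$, the vector $Z$ has pdf $\phi_2(\cdot\,;\rho)$, and $N,N'$ are standard normal.
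All of these are independent unless stated otherwise. We write $\EE[Y;E]$ for the
expectation of $Y$ over the event $E$.

\section{The two copula classes and their rank correlation maps}\label{sec:models}

For $\rho\in(-1,1)$ and $\alpha\in\RR^2$, the skew-normal scale mixture copula
$C_{\mathrm{msn}}(\rho,\alpha,F)$ is the copula of the vector $X$ determined by
\begin{equation}\label{eq:msn}
\EE\,h(X)=\EE\big[2\Phi(\alpha^\top Z)\,h(\sqrt W Z)\big]
\end{equation}
for bounded measurable $h$. A degenerate $F$ gives the skew-normal copula, and the
inverse-gamma law $F=\mathrm{IG}(\nu/2,\nu/2)$ gives the AC skew-$t$ copula
$C_{\mathrm{ACt}}(\rho,\alpha,\nu)$.

\begin{definition}
Fix $F$ and $u\in\RR^2\setminus\{0\}$. The \emph{rank correlation map} $R_{u,F}$ sends
$(\rho,a)\in(-1,1)\times(0,\infty)$ to the pair $(\tau,\rho_S)$ of
$C_{\mathrm{msn}}(\rho,au,F)$. Two disjoint intervals $I,I'\subset(0,\infty)$ are
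\emph{confounded} if the images of $(-1,1)\times I$ and $(-1,1)\times I'$ have a nonempty
open subset of $\RR^2$ in common.
\end{definition}

The equi-skew and single-skew settings are $u=(1,1)$ and $u=(1,0)$. The definition
disregards the known ambiguities recorded in \cite[Section~5]{Lu2024}, namely the sign of
$a$, the values $\rho=\pm1$, and the value $\rho=0$ under single-skewness.

\begin{remark}\label{rem:normalize}
Changing the sign of $X_i$ changes the signs of $\rho$, $\alpha_i$, $\tau$ and $\rho_S$, and
rescaling $u$ only rescales $a$. It is therefore enough to study directions with
\begin{equation}\label{eq:u}
u_1,u_2\ge0,\qquad u_1+u_2=1.
\end{equation}
\end{remark}

The normal location-scale mixture copula $C_{\mathrm{mn}}(\rho,\beta,F)$ is the copula of
$W\beta+\sqrt WZ$. For $F=\mathrm{IG}(\nu/2,\nu/2)$ it is the GH skew-$t$ copula
$C_{\mathrm{GHt}}(\rho,\beta,\nu)$. By \cite[Theorem~1]{Lu2024}, the rank correlations of
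$C_{\mathrm{mn}}(\rho,\beta,F)$ are
\begin{equation}\label{eq:Lu}
\tau=4\,\EE\,\Phi_2(\beta_1V_1,\beta_2V_1;\rho)-1,\qquad
\rho_S=12\,\EE\,\Phi_2(\beta_1V_1,\beta_2V_2;\rho V_3)-3,
\end{equation}
where $V_i=(W_i-W_3)/\sqrt{W_i+W_3}$ for $i\in\{1,2\}$ and
$V_3=W_3/\sqrt{(W_1+W_3)(W_2+W_3)}$.

\section{Non-invertibility for skew-normal scale mixture copulas}\label{sec:msn}

We begin with the general result and then sharpen it for the skew-normal and AC skew-$t$
copulas.

\subsection{Arbitrary mixing distributions}

\begin{theorem}\label{thm:main}
Let $F$ be any distribution on $(0,\infty)$ and let $u\in\RR^2\setminus\{0\}$. For every
$d>0$ there are two confounded intervals whose distance exceeds $d$. In particular,
$R_{u,F}$ is not one-to-one, and every function $\hat a:\RR^2\to\RR$ satisfies
\[
\sup_{\rho\in(-1,1),\ a>0}\big|\hat a\big(R_{u,F}(\rho,a)\big)-a\big|=\infty.
\]
Moreover, the Jacobian determinant of $R_{u,F}$ takes both signs.
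\end{theorem}

To describe the mechanism, let
\[
\xi=\sqrt{\frac{W_1}{W_2}},\qquad
q_i=\frac{W_i^{-1}}{W_1^{-1}+W_2^{-1}+W_3^{-1}},\qquad
\omega=\sqrt{\frac{q_1q_2}{q_3}}=\frac{V_3}{\sqrt{1-V_3^2}},\qquad \mu=\EE\,\omega .
\]
When $\mu<\infty$, write $\EE^*Y=\EE(\omega Y)/\mu$. Define
\begin{equation}\label{eq:AB}
A(a)=\frac4\pi\,\EE\arctan\big(\xi\sqrt{1+a^2}\big),\qquad
B(a)=1+\frac2\pi\,\EE^*\sum_{i<j}\arctan\frac{a^2\sqrt{q_iq_j}}{\sqrt{1+a^2(q_i+q_j)}} .
\end{equation}

\begin{proposition}\label{prop:limit}
Assume \eqref{eq:u} and $\mu<\infty$. For fixed $a\ge0$, the rank correlations of
$C_{\mathrm{msn}}(\cos\theta,au,F)$ satisfy
\[
1-\tau\sim\frac2\pi A(a)\,\theta,\qquad 1-\rho_S\sim\frac{3\mu}\pi B(a)\,\theta^2
\qquad(\theta\downarrow0).
\]
The continuous function $\Lambda=B/A^2$ has $\Lambda(0)=\lim_{a\to\infty}\Lambda(a)=1$, but
it is not identically $1$ on any open interval.
\end{proposition}

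Near comonotonicity, $1-\tau$ measures near-ties between two observations and $1-\rho_S$
measures near-ties among three. Passing from $a=0$ to $a=\infty$ folds the limiting
distribution onto a half-line, which doubles the first quantity and quadruples the second.
The ratio $(1-\rho_S)/(1-\tau)^2$ thus returns to its starting value. The work in
Proposition~\ref{prop:limit} is to exclude a mixing distribution for which the ratio never
moves. When $\mu=\infty$, as for the AC skew-$t$ copula with $\nu\le1$, the ratio diverges,
and the proof of Theorem~\ref{thm:main} also examines skewness of order $1/\theta$.

\subsection{Skew-normal and AC skew-\texorpdfstring{$t$}{t} copulas}

\begin{theorem}\label{thm:sn}
Let $F$ be degenerate and $u=(1,1)$. For every $\tau_0\in(0,1)$ there is a nonempty open
interval of values $\rho_S$ for which $(\tau_0,\rho_S)$ has at least two preimages under
$R_{u,F}$.
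\end{theorem}

For the AC skew-$t$ copula, put $g(x)=\Gamma(x+1/2)/\Gamma(x)$ and
\begin{equation}\label{eq:chi}
\chi(\nu)=\frac{g(\nu)\,g(3\nu/2)}{16\,g(\nu/2)^4}\cdot
\frac{(\nu-1)(2\nu-3)(3\nu-2)}{(\nu-2)(2\nu-1)},\qquad \nu>2 .
\end{equation}

\begin{theorem}\label{thm:act}
The equation $\chi(\nu)=1$ has a unique solution $\nu^*$, and $3<\nu^*<4$. Let
$F=\mathrm{IG}(\nu/2,\nu/2)$ and assume \eqref{eq:u}.
\smallskip

\noindent\emph{(i)} If $\nu>\nu^*$, there is a compact interval $I\subset(0,\infty)$ with
the following property. For every $\rho_0<1$ sufficiently close to $1$, the $t$ copula
$C_{\mathrm{ACt}}(\rho_0,0,\nu)$ has the same $\tau$ and $\rho_S$ as
$C_{\mathrm{ACt}}(\rho,au,\nu)$ for some $\rho\in(0,1)$ and $a\in I$.
\smallskip

\noindent\emph{(ii)} If $1<\nu<\nu^*$, then $(0,\epsilon)$ and $(1/\epsilon,\infty)$ are
confounded for every $\epsilon\in(0,1)$.
\end{theorem}

\begin{remark}
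Part~(ii) gives a sharp lower bound on the bounded scale $a/\sqrt{1+a^2}\in(0,1)$. For
$1<\nu<\nu^*$, every function of $(\tau,\rho_S)$ has worst-case error at least $1/2$ for
this quantity. The constant guess $1/2$ already attains that error.
\end{remark}

\section{Two examples for normal location-scale mixture copulas}\label{sec:mn}

The positive determinants found in \cite{Lu2024} for the equi-skew GH skew-$t$ copula with
$\nu\in\{1,4,10\}$ cannot be extended to an invertibility result for all $\nu$.

\begin{theorem}\label{thm:ght}
For every $\epsilon\in(0,1)$ there is $\nu_0$ such that the following holds for each
$\nu\ge\nu_0$. For every $\rho_0<1$ sufficiently close to $1$, depending on $\nu$ and
$\epsilon$, the $t$ copula $C_{\mathrm{GHt}}(\rho_0,0,\nu)$ has the same $\tau$ and $\rho_S$
as $C_{\mathrm{GHt}}(\rho,(b,b),\nu)$ for some $\rho\in(0,1)$ and some $b>0$ with
$|b^2/\nu-3/2|<\epsilon$. Moreover, $(\rho,b)\mapsto(\tau,\rho_S)$ is not one-to-one on
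$(0,1)\times(0,\infty)$.
\end{theorem}

On the other hand, Theorem~\ref{thm:main} does not carry over to this class.

\begin{proposition}\label{prop:injective}
Let $w>1$, and let $F$ put mass $p$ at $w$ and mass $1-p$ at $1$. For all sufficiently
small $p>0$, the map sending $(\rho,b)\in(0,1)\times(0,\infty)$ to the pair $(\tau,\rho_S)$
of $C_{\mathrm{mn}}(\rho,(b,0),F)$ is one-to-one.
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

For skew-normal scale mixture copulas, two rank correlations do not determine two
parameters, even if everything else about the model is known. Inverting $(\tau,\rho_S)$ in
this class therefore requires a restricted parameter range or a further copula moment. A
nonzero Jacobian at the fitted point is not enough, since the second solution may be far
away.

We have not determined how large the set of doubly attained values is, or on which maximal
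regions inversion is possible. Except in Theorem~\ref{thm:sn}, our examples of
non-invertibility have strong dependence, and we give no explicit bound on how strong. The
constant $\nu_0$ in Theorem~\ref{thm:ght} is not explicit either, so invertibility of the
GH skew-$t$ maps at the values of $\nu$ examined in \cite{Lu2024} remains undecided.

\section{Mathematical proofs}\label{sec:proofs}

\subsection{Useful lemmas}

Assume \eqref{eq:u} and write $\rho=\cos\theta$ with $0<\theta\le\theta_0$, where
$\theta_0\le\pi/4$ is chosen in Lemma~\ref{lem:kendall}. For
$C_{\mathrm{msn}}(\cos\theta,au,F)$, put
\[
T(\theta,a)=\frac{1-\tau}2,\qquad S(\theta,a)=\frac{1-\rho_S}6 .
\]
Thus $T$ is the probability of discordance, and $S$ is the mean squared difference of the two
uniform margins. Both are continuously differentiable in $(\theta,a)$, being integrals of
fixed bounded functions against products of two or three skew-normal densities. We allow
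$a=\infty$ in \eqref{eq:msn} by reading $\Phi(\infty\cdot x)$ as $1\{x>0\}$. Positive
constants $c,C$ depend only on $F$, $u$ and any subscript shown.

We use the polar form $Z=r(\sin\varphi,\sin(\varphi-\theta))$, with $r^2\sim\chi^2_2$ and
$\varphi$ independent and uniform on $(0,2\pi)$. We also use Sheppard's formula
$\EE\sgn Z_1\sgn Z_2=(2/\pi)\arcsin\rho$, which gives
\begin{equation}\label{eq:sheppard}
\EE\big[(2\Phi(xN)-1)(2\Phi(yN)-1)\big]=\frac2\pi\arctan\frac{xy}{\sqrt{1+x^2+y^2}} .
\end{equation}

\begin{lemma}\label{lem:kendall}
Let $\bar\xi=\max(\xi,1/\xi)$ and $e(\theta)=\EE\min\{\theta\bar\xi,1/(\theta\bar\xi)\}$.
If $\theta_0$ is small enough, then
\smallskip

\noindent\emph{(i)} $\partial_\theta T(\theta,a)\ge c$ for all $a\in[0,\infty)$;
\smallskip

\noindent\emph{(ii)} $T(\theta,0)=\theta/\pi$, and $T(\theta,a)\sim A(a)\theta/\pi$ as
$\theta\downarrow0$ for fixed $a\in[0,\infty]$, where $A(\infty)=2$;
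\smallskip

\noindent\emph{(iii)} $|T(\theta,a)-T(\theta,\infty)|\le C_\gamma\,\theta e(\theta)$ whenever
$a\ge\gamma/\theta>0$. Also, $e(0+)=0$ and $\int_0^\infty e(\theta)\diff\theta/\theta=2$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:kendall}:}]
Let $Z'$ be an independent copy of $Z$, and let $v_i=\sqrt{W_i/(W_1+W_2)}$. The vectors
$D=v_1Z-v_2Z'$ and $D'=v_2Z+v_1Z'$ are independent copies of $Z$, independent of
$(W_1,W_2)$, and
\begin{equation}\label{eq:T0}
T(\theta,a)=4\,\EE\big[\Phi(au^\top Z)\Phi(au^\top Z');\,D_1D_2<0\big].
\end{equation}
Define $\sigma>0$ and $\theta_1\in[0,\theta]$ by
$u_1+u_2\exp(i\theta)=\sigma\exp(i\theta_1)$, and write $D$ in polar form. Then
$u^\top D=\sigma r\sin(\varphi-\theta_1)$, the variance of $u^\top D'$ is $\sigma^2$, and
$D_1D_2<0$ means that $\varphi\in(0,\theta)$ modulo $\pi$. Hence
\[
T(\theta,a)=\frac1\pi\int_{-\theta_1}^{\theta-\theta_1}p(\varphi,a\sigma)\diff\varphi,\qquad
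p(\varphi,\lambda)=4\,\EE\big[\Phi\big(\lambda(v_2N+v_1r\sin\varphi)\big)
\Phi\big(\lambda(v_1N-v_2r\sin\varphi)\big)\big],
\]
because $p$ is $\pi$-periodic in $\varphi$ by the exchangeability of $(v_1,v_2)$.

We have $p\ge p_0:=\PP\{N>r\bar\xi\}>0$ and
$|\lambda\,\partial_\lambda p|\le8\sup_xx\phi(x)$. Also,
$\theta_1'=u_2(u_2+u_1\cos\theta)/\sigma^2\in[0,1]$ and $\sigma'/\sigma=O(\theta)$. So
$\partial_\theta T\ge p_0/\pi-O(\theta^2)$ uniformly in $a$, which proves (i). Dominated
convergence gives $T\sim p(0,a)\theta/\pi$. With $s=\sqrt{1+a^2}$, \eqref{eq:sheppard} yields
\begin{equation}\label{eq:A2}
p(0,a)=1+\frac2\pi\,\EE\arctan\frac{a^2v_1v_2}{s}
=\frac2\pi\,\EE\big[\arctan(s\xi)+\arctan(s/\xi)\big]=A(a).
\end{equation}
Together with $p(\varphi,0)=1$ and $p(0,\infty)=2$, this proves (ii).

For (iii), condition on $(W_1,W_2)$ and suppose that $W_1\ge W_2$. Given $D$, the variables
$u^\top Z$ and $u^\top Z'$ have densities at most $C\bar\xi$. Replacing $a$ by $\infty$
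therefore changes \eqref{eq:T0} by at most
\[
4\,\EE\big[\Phi(-a|u^\top Z|)+\Phi(-a|u^\top Z'|);\,D_1D_2<0\big]
\le C\theta\bar\xi/a\le C\theta^2\bar\xi/\gamma .
\]
Alternatively, replace the event in \eqref{eq:T0} by $\{Z_1Z_2<0\}$. The result is
$\theta/\pi$ for every $a\in[0,\infty]$, and the error is at most
$4\sum_i\PP\{|Z_i|\le|Z_i'|/\bar\xi\}\le C/\bar\xi$. Take the smaller of the two bounds and
average. The assertions about $e$ follow from dominated convergence and Fubini's theorem.
\end{proof}

By Lemma~\ref{lem:kendall}, there is $t_0>0$ such that $T(\theta,a)=t$ has a unique solution
$\vartheta(t,a)\in(0,\theta_0)$ for all $t\in(0,t_0)$ and $a\in[0,\infty)$. The continuously
differentiable function
\[
\Psi(t,a)=S(\vartheta(t,a),a)
\]
describes Spearman's rho along a level curve of Kendall's tau.

\begin{lemma}\label{lem:fold}
Let $0\le a_1<a_2<a_3<a_4<\infty$ and $t\in(0,t_0)$. Suppose that $\Psi(t,a_2)$ and
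$\Psi(t,a_3)$ are both strictly smaller, or both strictly larger, than each of $\Psi(t,a_1)$
and $\Psi(t,a_4)$. Then $(a_1,a_2)$ and $(a_3,a_4)$ are confounded, and the Jacobian
determinant of $R_{u,F}$ takes both signs.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:fold}:}]
Some fixed open interval separates the two inner values from the two outer values for all
$t'$ near $t$. By the intermediate value theorem, $\Psi(t',\cdot)$ takes every value in that
interval on both $(a_1,a_2)$ and $(a_3,a_4)$. Finally,
$\det\partial(T,S)/\partial(\theta,a)=\partial_\theta T\,\partial_a\Psi$, and
$\partial_a\Psi$ takes both signs by the mean value theorem.
\end{proof}

Let $\Phi^{\mathrm s}(\cdot\,;a)$ be the cdf with density $2\phi(x)\Phi(ax)$. Put
$G_a(x)=\EE\,\Phi^{\mathrm s}(x/\sqrt W;a)$ and $H=2G_0-1$. The function $H$ is odd, and it is
increasing and concave on $[0,\infty)$. Moreover,
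\begin{equation}\label{eq:G}
G_a(x)-G_a(-x)=H(x),\qquad G_\infty(x)=H(\max(x,0)),\qquad |x|\,G_a'(x)\le1/2\quad(x\ne0).
\end{equation}
For $X$ as in \eqref{eq:msn} with $\alpha=au$, define
\[
\tilde S(\theta,a)=\EE\big(G_a(X_1)-G_a(X_2)\big)^2,\qquad
\hat S(\theta,a)=\EE\big(G_\infty(X_1)-G_\infty(X_2)\big)^2 .
\]

\begin{lemma}\label{lem:margins}
For fixed $a<\infty$, $S^{1/2}-\tilde S^{1/2}=O(\theta^2)$. For all $a>0$,
$|S^{1/2}-\hat S^{1/2}|\le C(\theta+1/a)$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:margins}:}]
By the marginalization formula for the skew-normal family \cite[Chapter~5]{Azzalini2014},
$X_i$ has cdf $G_{\alpha_i^\dagger}$, where
$\alpha_i^\dagger=a(u_i+u_j\cos\theta)(1+a^2u_j^2\sin^2\theta)^{-1/2}$ and $j\ne i$. Thus
$\alpha_i^\dagger=a+O(\theta^2)$ for fixed $a$, and $1/\alpha_i^\dagger\le C(\theta+1/a)$ in
general. Since $|\partial_a\Phi^{\mathrm s}(x;a)|\le1/\{\pi(1+a^2)\}$, we have
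$\sup_x|G_a(x)-G_{a'}(x)|\le|\arctan a-\arctan a'|/\pi$. The triangle inequality in $L^2$
gives both claims.
\end{proof}

The last lemma is needed when $\mu=\infty$. Let $H_i=H(\sqrt W|Z_i|)$ and
\[
P(\theta)=\EE[(H_1-H_2)^2;Z_1Z_2>0],\qquad Q(\theta)=\EE[H_1^2;Z_1Z_2<0],\qquad L=P/2+Q .
\]
Since $G_0=(1+H)/2$, we have $S(\theta,0)\le P/4+Q\le L$. Splitting into quadrants and using
the symmetry and exchangeability of $Z$ gives
\begin{equation}\label{eq:hatS}
\hat S(\theta,a)=\EE\big[\Phi(a|u^\top Z|)(H_1-H_2)^2;Z_1Z_2>0\big]+Q(\theta)+K(\theta,a).
\end{equation}
Here, with $w_a(x,y)=\Phi(a(u_1x-u_2y))-\Phi(a(u_1y-u_2x))$,
\[
K(\theta,a)=\EE\big[w_a(|Z_1|,|Z_2|)\,(H_1^2-H_2^2);\ Z_1Z_2<0,\ |Z_1|>|Z_2|\big].
\]
For $a>0$ and $x>y$ we have $0<w_a(x,y)\le a(x-y)$, so $K\ge0$. The first term of
\eqref{eq:hatS} increases with $a$ from $P/2$ to $P$. As $2\Phi\le2$, it follows that
$L=\hat S(\theta,0)\le\hat S(\theta,a)\le2L$.

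\begin{lemma}\label{lem:heavy}
\emph{(i)} $L(\theta)\le\frac56S(2\theta,0)+O(\theta^3)$.
\emph{(ii)} For fixed $a<\infty$, $S(\theta,a)^{1/2}\le L(\theta)^{1/2}+O(\theta)$.
\emph{(iii)} $|\partial_\theta\log\hat S(\theta,a)|\le C/\theta$ for all $a\in[0,\infty)$; in
particular, $|\partial_\theta\log L|\le C/\theta$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:heavy}:}]
(i) Let $h(\varphi)=H(\sqrt W\,r\sin\varphi)$, and put $x=h(\varphi+\theta)-h(\varphi)$ and
$y=h(\varphi)-h(\varphi-\theta)$. The polar form and the symmetries of the sine give
\[
S(2\theta,0)=\frac1{2\pi}\int_0^{\pi/2}\EE(x+y)^2\diff\varphi,\qquad
P=\frac2\pi\int_0^{\pi/2-\theta}\EE\,x^2\diff\varphi+O(\theta^3),\qquad
Q=\frac1\pi\int_0^\theta\EE\,h(\varphi)^2\diff\varphi .
\]
The error term uses $|h'(\varphi)|\le|\cot\varphi|$, which follows from \eqref{eq:G}. The
function $h'$ is even, and it is nonnegative and nonincreasing on $(0,\pi/2]$. Hence
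$0\le x\le y$ and $(x+y)^2\ge3x^2+y^2$ for $\varphi\in[0,\pi/2-\theta]$. For
$\varphi\in[0,\theta]$ we also have $y^2\ge h(\varphi)^2+h(\theta-\varphi)^2$ and
$x+y\ge2h(\theta-\varphi)$. Therefore
\[
S(2\theta,0)\ge\tfrac34P+Q-O(\theta^3)\qquad\text{and}\qquad S(2\theta,0)\ge2Q .
\]
Add these inequalities with weights $2/3$ and $1/6$.

(ii) Let $\Delta=|G_a(\sqrt WZ_1)-G_a(\sqrt WZ_2)|$, and take $x\ge y\ge0$. By \eqref{eq:G},
the nonnegative numbers $G_a(x)-G_a(y)$ and $G_a(-y)-G_a(-x)$ sum to $H(x)-H(y)$. The numbers
$G_a(x)-G_a(-y)$ and $G_a(y)-G_a(-x)$ lie in $[H(y),H(x)]$ and sum to $H(x)+H(y)$, so their
squares sum to at most $H(x)^2+H(y)^2$. Averaging over $Z$ and $-Z$ gives $\EE\Delta^2\le L$.

Next, $\Delta\le2|Z_1-Z_2|/\max_i|Z_i|$. This is trivial if the right side exceeds $1$, and it
follows from \eqref{eq:G} otherwise. As $|2\Phi(au^\top Z)-1|\le a\max_i|Z_i|$ and
$\EE(Z_1-Z_2)^2\le\theta^2$, we get
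\[
\tilde S\le\EE\Delta^2+2a\,\EE\big(\Delta|Z_1-Z_2|\big)\le(L^{1/2}+a\theta)^2 .
\]
Now apply Lemma~\ref{lem:margins}.

(iii) We have $\hat S=\int2\Phi(au^\top z)f(z)\phi_2(z;\cos\theta)\diff z$, where
$f(z)=\EE(G_\infty(\sqrt Wz_1)-G_\infty(\sqrt Wz_2))^2$ does not depend on $\theta$. Concavity
of $H$ gives $f(\sqrt2z)\le2f(z)$. Further,
$\phi_2(z;\cos\theta)=\exp(-r^2/2)/(2\pi\sin\theta)$ with
\[
r^2=\frac{(z_1+z_2)^2}{4\cos^2(\theta/2)}+\frac{(z_1-z_2)^2}{4\sin^2(\theta/2)},
\]
so $|\partial_\theta\log\phi_2|\le C(1+r^2)/\theta$. Since
$(1+r^2)\exp(-r^2/2)\le C\exp(-r^2/4)$, we obtain
$\theta|\partial_\theta\hat S|\le C\,\EE f(\sqrt2Z)\le2CL\le2C\hat S$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:msn}}

\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:limit}:}]
The claim for $\tau$ is Lemma~\ref{lem:kendall}~(ii). For $\rho_S$, put $k_i=\sqrt{W_3/W_i}$
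and represent $Z$ as $(N,N\cos\theta+N'\sin\theta)$. Then
\[
\tilde S(\theta,a)=\EE\Big[2\Phi(au^\top Z)\prod_{i=1}^2
\big|\Phi^{\mathrm s}(k_iZ_1;a)-\Phi^{\mathrm s}(k_iZ_2;a)\big|\Big].
\]
Condition on $(W_1,W_2,W_3)$. The conditional expectation is at most $8$ times its value at
$a=0$. By Sheppard's formula, that value is
$\{\arcsin V_3-\arcsin(V_3\cos\theta)\}/\pi\le\omega\theta^2/(2\pi)$. After division by
$\theta^2$, the conditional expectation converges to
\[
8k_1k_2\int_\RR\phi(k_1x)\phi(k_2x)\phi(x)\,\Phi(ak_1x)\Phi(ak_2x)\Phi(ax)\diff x
=\frac\omega{2\pi}\int_\RR\phi(y)\prod_{i=1}^32\Phi(a\sqrt{q_i}\,y)\diff y .
\]
Write each factor as $1+(2\Phi-1)$, discard the odd terms and use \eqref{eq:sheppard}.
Dominated convergence and Lemma~\ref{lem:margins} give $S\sim\mu B(a)\theta^2/(2\pi)$. For later
use, the same computation and Fatou's lemma show that
\begin{equation}\label{eq:heavy}
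S(\theta,0)/\theta^2\to\infty\qquad\text{if }\mu=\infty .
\end{equation}
Clearly $A(0)=B(0)=1$, $A(\infty)=2$ and $B(\infty)=4$. Suppose now that $B=A^2$ on an open
interval. We derive a contradiction in three steps.

\emph{Step 1: analytic continuation.} Regard $A$ and $B$ as functions $\mathcal A$ and
$\mathcal B=\EE^*b_q$ of $\zeta=1+a^2$. The formulas \eqref{eq:AB} make sense for all
$\zeta>0$, and
\[
b_q'(\zeta)=\frac1\pi\sum_{(i,j,k)}
\frac{\sqrt{q_iq_j}}{(1-q_i+\zeta q_i)\sqrt{q_k+\zeta(1-q_k)}},
\]
where the sum runs over the six permutations of $(1,2,3)$. This derivative, like that of
$\arctan(\xi\sqrt\zeta)$, is holomorphic on $\operatorname{Re}\zeta>0$ and locally bounded
there, uniformly in the $W_i$. Hence $\mathcal B=\mathcal A^2$ on all of $(0,\infty)$. The
three numbers $\sqrt{q_iq_j/q_k}$ have pairwise products summing to $1$, so their arctangents
sum to $\pi/2$. Thus $b_q(0)=0$.

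\emph{Step 2: the identity forces moments.} Let $M=\max_iW_i/\min_iW_i$, so that $M\ge\xi^2$.
Each term of $b_q'$ is decreasing, and
$2b_q(\zeta)-b_q(2\zeta)=2\int_0^\zeta\{b_q'(x)-b_q'(2x)\}\diff x$. On the event
$W_1\le W_2\le W_3$, put $y=W_3/W_2\in[1,M]$. The term $(1,2,3)$ of $\pi\omega b_q'(x)$ is
\[
h(x)=\frac{My}{(1+y+xM)\sqrt{1+x(M+y)}} .
\]
For $1/(2M)\le x\le1/M$ we have $h(x)\ge M/(3\sqrt3)$ and $h(2x)\le(\sqrt3/2)h(x)$. On this
event, therefore, $\omega\{2b_q(\zeta)-b_q(2\zeta)\}\ge c$ whenever $M\ge1/\zeta$. By
exchangeability,
\begin{equation}\label{eq:tail}
\PP\{M\ge1/\zeta\}\le C\{2\mathcal B(\zeta)-\mathcal B(2\zeta)\}
=C\{2\mathcal A(\zeta)^2-\mathcal A(2\zeta)^2\}.
\end{equation}
The concave function $f(s)=\EE\min(1,s\xi)$ satisfies $f(0+)=0$ and $\mathcal A(s^2)\le2f(s)$.
By \eqref{eq:tail}, for almost every small $s$,
\[
sf'(s)=f(s)-\PP\{\xi\ge1/s\}\ge f(s)-Cf(s)^2\ge\tfrac45f(s).
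\]
So $f(s)=O(s^{4/5})$. Then \eqref{eq:tail} gives $\PP\{\xi\ge x\}=O(x^{-8/5})$, and
$\EE\,\xi^{3/2}<\infty$.

Whenever $\EE\,\xi^k<\infty$ for some $k\in[1,3]$, the bound $|\arctan x-x|\le x^k$ gives
$\mathcal A(\zeta)^2=c\zeta+O(\zeta^{(1+k)/2})$ as $\zeta\downarrow0$. The linear term cancels
in \eqref{eq:tail}, and so $\PP\{M\ge x\}=O(x^{-(1+k)/2})$. Apply this with $k=3/2$, which
yields $\EE\,\xi^{9/4}<\infty$, and then with $k=9/4$. We conclude that $\EE M^{3/2}<\infty$.

\emph{Step 3: expansion at $a=\infty$.} Put $x=1/a$ and
$\ell_x(v,w)=\arctan\big(x\sqrt{(x^2+v+w)/(vw)}\big)$. By \eqref{eq:AB} and \eqref{eq:A2},
\begin{equation}\label{eq:infty}
2-A=\frac2\pi\,\EE\,\ell_x(v_1^2,v_2^2),\qquad
4-B=\frac2\pi\,\EE^*\sum_{i<j}\ell_x(q_i,q_j).
\end{equation}
All arguments of $\ell_x$ here are at least $1/(3M)$. Treating $x^2M\le1$ and $x^2M>1$
separately gives
\[
\big|\ell_x(v,w)-x\sqrt{1/v+1/w}\big|\le Cx^2M\min(1,x\sqrt M).
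\]
Since $\omega\le\sqrt{3M}$, Step~2 and dominated convergence give $A=2-A_1x+o(x^2)$ and
$B=4-B_1x+o(x^2)$, where
\begin{equation}\label{eq:A1B1}
A_1=\frac2\pi\,\EE\frac1{v_1v_2}>0,\qquad
B_1=\frac2\pi\,\EE^*\sum_{i<j}\sqrt{1/q_i+1/q_j}.
\end{equation}
The expansion of $A^2$ contains the term $A_1^2x^2$, while that of $B$ has no quadratic term.
This contradicts $B=A^2$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:main}:}]
By Remark~\ref{rem:normalize}, we may assume \eqref{eq:u}. It suffices to verify the hypothesis
of Lemma~\ref{lem:fold} with $a_3-a_2>d$, since every $\hat a$ then errs by more than $d/2$ at
one of two points with the same image.

\emph{Case 1: $\mu<\infty$.} By Proposition~\ref{prop:limit}, for each fixed $a$,
\begin{equation}\label{eq:Psi}
\Psi(t,a)/t^2\to\pi\mu\Lambda(a)/2\qquad(t\downarrow0).
\end{equation}
The same proposition shows that $\Lambda-1$ has a constant nonzero sign along some sequence
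tending to infinity. Choose $a_2>0$ and $a_3>a_2+d$ from this sequence. Take $a_1=0$, then
$a_4$ large, and then $t$ small. Since $\Lambda(0)=\Lambda(\infty)=1$, Lemma~\ref{lem:fold}
applies.

\emph{Case 2: $\mu=\infty$.} By \eqref{eq:heavy}, $L(\theta)/\theta^2\to\infty$. For small
$\theta$, put $t_\theta=T(\theta,\infty)$ and $\psi_\theta(a)=\Psi(t_\theta,a)$. By
Lemma~\ref{lem:kendall}~(ii), $\vartheta(t_\theta,a)/\theta\to2/A(a)$ for fixed $a$. The three
parts of Lemma~\ref{lem:heavy} then give
\[
\liminf_{\theta\downarrow0}\frac{\psi_\theta(0)}{L(\theta)}\ge\frac65,\qquad
\limsup_{\theta\downarrow0}\frac{\psi_\theta(a)}{L(\theta)}\le\Big(\frac2{A(a)}\Big)^C .
\]
Fix $a'$ and $a''>a'+d$ so large that the second bound is below $1.1$ at both points. If for
arbitrarily small $\theta$ some $a>a''$ has $\psi_\theta(a)\ge1.1L(\theta)$, then
Lemma~\ref{lem:fold} applies to $0,a',a'',a$. We may therefore assume that, for all small
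$\theta$,
\begin{equation}\label{eq:below}
\psi_\theta(a)<1.1\,L(\theta)<\psi_\theta(0)\qquad\text{for all }a>a''.
\end{equation}

For $a\ge\gamma/\theta$, parts (i) and (iii) of Lemma~\ref{lem:kendall} give
$|\vartheta(t_\theta,a)/\theta-1|\le C_\gamma e(\theta)$. With Lemmas~\ref{lem:margins}
and~\ref{lem:heavy}~(iii), this shows that, for small $\theta$ and all such $a$,
\begin{equation}\label{eq:approx}
|\psi_\theta(a)-\hat S(\theta,a)|\le C_\gamma E(\theta),\qquad
E(\theta):=e(\theta)L(\theta)+\theta\sqrt{L(\theta)}=o(L(\theta)).
\end{equation}
Let $a\to\infty$ in \eqref{eq:hatS}, \eqref{eq:below} and \eqref{eq:approx}. For small $\theta$
we find that $P+Q\le1.2L$. Hence $P\le Q/2$ and $L\le2Q$.

Put $m(x)=\EE\,H(\sqrt Wx)^2$ for $x>0$. This function is increasing, $m(0+)=0$, and concavity
of $H$ gives
\begin{equation}\label{eq:m}
\min(1,v^2)\le m(sv)/m(s)\le\max(1,v^2).
\end{equation}
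On $\{Z_1Z_2<0\}$, the pair $(|Z_1|,|Z_2|)/\theta$ has sub-probability density
$\theta f_\theta$, where
\[
f_\theta(x,y)=\frac{\theta}{\pi\sin\theta}
\exp\Big(-\frac{\theta^2(x^2+y^2+2xy\cos\theta)}{2\sin^2\theta}\Big).
\]
For $\theta\le\pi/4$, $f_\theta$ lies between $\pi^{-1}\exp\{-(x+y)^2\}$ and
$\exp\{-(x^2+y^2)/2\}$. Consequently $L\le2Q\le C\theta m(\theta)$. In particular
$m(s)/s\to\infty$ as $s\downarrow0$, and
\begin{equation}\label{eq:err}
\int_0^s\frac{E(\theta)}{\theta^2}\diff\theta
\le Cm(s)\int_0^s\frac{e(\theta)}\theta\diff\theta+C\sqrt{s\,m(s)}=o(m(s)).
\end{equation}
Furthermore,
\[
K(\theta,\gamma/\theta)=\theta\iint_{x>y>0}f_\theta(x,y)\,w_\gamma(x,y)
\{m(\theta x)-m(\theta y)\}\diff x\diff y,
\]
and $m(0+)=0$ implies
$\int_0^s\{m(\theta x)-m(\theta y)\}\diff\theta/\theta=\int_y^xm(sv)\diff v/v$. Combine this
with \eqref{eq:m}, the bounds on $f_\theta$ and $0<w_\gamma\le\gamma(x-y)$. We obtain constants
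$c_0,C_0>0$, independent of $s$ and $\gamma$, such that
\begin{equation}\label{eq:K}
\int_0^s\frac{K(\theta,1/\theta)}{\theta^2}\diff\theta\ge c_0\,m(s),\qquad
\int_0^s\frac{K(\theta,\gamma/\theta)}{\theta^2}\diff\theta\le C_0\gamma\,m(s).
\end{equation}
Fix $\gamma\in(0,1/2)$ with $3C_0\gamma\le c_0/2$. By \eqref{eq:hatS} and \eqref{eq:approx},
\[
\psi_\theta(1/\theta)-\max\{\psi_\theta(\gamma/\theta),\psi_\theta(2\gamma/\theta)\}
\ge K(\theta,1/\theta)-K(\theta,\gamma/\theta)-K(\theta,2\gamma/\theta)-2C_\gamma E(\theta).
\]
By \eqref{eq:err} and \eqref{eq:K}, the right side has a positive integral against
$\theta^{-2}\diff\theta$ over $(0,s)$ for all small $s$. The left side is therefore positive for
some arbitrarily small $\theta$. Take such a $\theta$ with $\gamma/\theta>a''>d$. In view of
\eqref{eq:below}, Lemma~\ref{lem:fold} applies to $0,\gamma/\theta,2\gamma/\theta,1/\theta$.
\end{proof}

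\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:sn}:}]
Replace $a$ by $\delta=a(1+\rho)/\sqrt{1+2a^2(1+\rho)}$. The parameter space becomes
$\{\delta>0,\ 2\delta^2-1<\rho<1\}$, and $X$ is distributed as $Z$ given $Z_0>0$, where $Z_0$ is
standard normal, jointly normal with $Z$, and has correlation $\delta$ with each $Z_i$. We show
that, along the level curve $\tau=\tau_0$, Spearman's rho falls at one end and rises at the
other.

\emph{Step 1: the level curve.} The conditioning representation gives the following form of the
orthant formulas in \cite{HV2022} and \cite[Corollary~3]{Lu2024}:
\[
\tau=\EE\big[s_1s_2(1+s_3)(1+s_4)\big],\qquad
\rho_S=3\,\EE\big[s_1s_2(1+s_3)(1+s_4)(1+s_5)\big].
\]
Here the $s_i$ are the signs of jointly normal standardized variables. Their nonzero
correlations are
\begin{align*}
r_{12}&=\rho,& r_{13}=r_{23}&=\delta/\sqrt2,& r_{14}=r_{24}&=-\delta/\sqrt2&&\text{for }\tau,\\
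r_{12}&=\rho/2,& r_{13}=r_{24}&=\delta/\sqrt2,& r_{15}=r_{25}&=-\delta/\sqrt2&&\text{for }\rho_S .
\end{align*}
By Plackett's identity \cite{Plackett1954}, the derivative of either expectation in $r_{ij}$ is
$(2/\pi)(1-r_{ij}^2)^{-1/2}$ times the conditional expectation of the remaining factors, given
that variables $i$ and $j$ vanish. Sheppard's formula expresses this through the partial
correlations $r_{kl\cdot ij}$. In particular $\partial_\rho\tau>0$, and all first derivatives
extend continuously to the boundary $\rho=2\delta^2-1$, $0<\delta<1$.

On this boundary, put $x=\delta^2$ and $y=1-x$. For $\tau$ we have
$r_{34\cdot12}=r_{23\cdot14}=1$ and $r_{24\cdot13}=-1$, so
\begin{equation}\label{eq:dtau}
\partial_\rho\tau=\frac2{\pi\sqrt{xy}},\qquad \partial_\delta\tau=-\frac8{\pi\sqrt{2-x}} .
\end{equation}
Integrating from $\delta=0$ shows that the boundary value of $\tau$ is
$(8/\pi)\{\arcsin\delta-\arcsin(\delta/\sqrt2)\}-1$. It increases from $-1$ to $1$, and it is
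negative at $x=3/4$ because $1/4<\cos(5\pi/12)$. It therefore equals $\tau_0$ at a unique
$\delta_0$, with $3/4<\delta_0^2<1$. As $\tau=1$ at $\rho=1$, the level curve is a
differentiable graph $\rho(\delta)$ over $[0,\delta_0)$ that ends on the boundary. Let
$\varrho(\delta)$ denote Spearman's rho along it.

\emph{Step 2: the end $\delta=\delta_0$.} Put $D=3+2x-4x^2$. On the boundary, the partial
correlations for $\rho_S$ are
\begin{align*}
r_{34\cdot12}&=\frac{x(2x-1)}D,&
r_{24\cdot13}&=\sqrt{\frac{x(2-x)}D},&
r_{24\cdot15}&=\sqrt{\frac{x(2-x)}{3-2x}},\\
r_{35\cdot12}=r_{45\cdot12}&=x\sqrt{\frac{3-2x}D},&
r_{25\cdot13}&=-3\sqrt{\frac{xy}{2D}},&
r_{23\cdot15}&=\sqrt{\frac{xy}{2(3-2x)}}.
\end{align*}
Thus $\partial_\rho\rho_S=6U/\pi^2$ and $\partial_\delta\rho_S=-24\Theta/(\pi^2\sqrt{2-x})$,
where
\begin{align*}
U=U(y)&=\frac{\pi+2\arcsin r_{34\cdot12}+4\arcsin r_{35\cdot12}}{\sqrt{3+4xy}},\\
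\Theta&=\arcsin r_{23\cdot15}-\arcsin r_{25\cdot13}+\arcsin r_{24\cdot15}-\arcsin r_{24\cdot13}.
\end{align*}
By \eqref{eq:dtau}, $\varrho'(\delta)\to24(\sqrt{xy}\,U-\Theta)/(\pi^2\sqrt{2-x})$ as
$\delta\uparrow\delta_0$, with $x=\delta_0^2$. We show that this is positive for $0<y\le1/4$.
With $k=\sqrt{xy/\{(1+y)(2+y)\}}$, conversion to arctangents gives
\[
\Theta=\arctan k+\arctan3k+
\arctan\frac{\sqrt{xy}\,\sqrt{1+y}\,(\sqrt{6-3y}-\sqrt{2+y})}{1-y^2+y\sqrt{3(4-y^2)}} .
\]
On $[0,1/4]$ the function $\sqrt{1+y}\,(\sqrt{6-3y}-\sqrt{2+y})$ is decreasing, and the last
denominator is at least $1+3y$. Hence
\[
\frac\Theta{\sqrt{xy}}\le\bar\Theta(y):=\frac4{\sqrt{(1+y)(2+y)}}+\frac{\sqrt6-\sqrt2}{1+3y}.
\]
The function $\bar\Theta$ is decreasing. So is $U$, because $r_{34\cdot12}$ and $r_{35\cdot12}$
increase and $xy$ decreases in $x\in[3/4,1]$. Direct evaluation gives
\[
U(\tfrac14)>3.15>3.11>\bar\Theta(\tfrac15),\qquad
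U(\tfrac15)>3.41>3.35>\bar\Theta(\tfrac18),\qquad
U(\tfrac18)>3.96>3.87>\bar\Theta(0).
\]
So $U>\bar\Theta$ on $(0,1/4]$, and $\varrho$ is strictly increasing near $\delta_0$.

\emph{Step 3: the end $\delta=0$.} Let $\lambda=\delta/\sqrt{1-\delta^2}$ and
$r=(\rho-\delta^2)/(1-\delta^2)$. Up to scale, $X_i=\lambda Y+N_i$, where $Y$ is half-normal and
$(N_1,N_2)$ is an independent vector with pdf $\phi_2(\cdot\,;r)$. Put
$f_r(z_1,z_2)=\EE\sgn(z_1+N_1)\sgn(z_2+N_2)$, and let $D_i=(Y_i-Y_3)/\sqrt2$ for independent
copies $Y_1,Y_2,Y_3$ of $Y$. Then
\[
\tau=\EE f_r(\lambda D_1,\lambda D_1),\qquad \rho_S=3\,\EE f_{r/2}(\lambda D_1,\lambda D_2).
\]
Replacing $Y$ by a normal variable with the same variance produces a Gaussian copula with
correlation $\tilde r=r+O(\lambda^2)$, for which
$\sin(\pi\tau/2)=2\sin(\pi\rho_S/6)=\tilde r$.

The function $f_r$ is even, and its derivatives are bounded locally uniformly in $r\in(-1,1)$.
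So the Taylor expansions in $\lambda$ for the two models first differ through fourth cumulants.
That of $Y$ is $\kappa=8(\pi-3)/\pi^2>0$. The pure fourth cumulants of $(D_1,D_2)$ equal
$\kappa/2$, and the mixed ones equal $\kappa/4$. From $\partial_1\partial_2f_r=4\phi_2$ and
$\partial_1f_r(z,0)=2\phi(z)\{2\Phi(-rz/\sqrt{1-r^2})-1\}$, we find
\[
(\partial_1^4,\ \partial_1^3\partial_2,\ \partial_1^2\partial_2^2)f_r(0,0)
=\frac{2}{\pi(1-r^2)^{3/2}}\,\big(r(3-2r^2),\ -1,\ r\big).
\]
It follows that
\[
\sin\frac{\pi\tau}2=\tilde r-\frac{\kappa\lambda^4}{12}\frac{(1-r)(2+r)}{1+r}+O(\lambda^5),\qquad
2\sin\frac{\pi\rho_S}6=\tilde r-\frac{\kappa\lambda^4}{12}\frac{(1-r)(8-r-r^2)}{4-r^2}+O(\lambda^5).
\]
Subtracting gives
\[
2\sin\frac{\pi\rho_S}6-\sin\frac{\pi\tau}2=-\frac{\kappa\,r(1-r)}{4(1+r)(4-r^2)}\,\lambda^4+O(\lambda^5).
\]
Along the level curve, $r\to\sin(\pi\tau_0/2)\in(0,1)$ as $\delta\downarrow0$. Hence
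$\varrho(\delta)<\varrho(0)$ for small $\delta>0$. By Step~2, $\varrho$ has an interior minimum
strictly below both of its end values, and every value slightly above this minimum is attained
on both sides of it.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:act}:}]
Let $k=\nu/2$. We use $g(x)g(x+1/2)=x$ and $g(x)\sim\sqrt x$ as $x\to\infty$. The integral
formula for the digamma function gives
\begin{equation}\label{eq:g}
(\log g)'(x)-\frac1{2x}=\frac12\int_0^\infty \exp(-xt)\tanh\frac t4\diff t
\in\Big[\frac1{8x^2}-\frac1{64x^4},\ \frac1{8x^2}\Big].
\end{equation}
Integrating the upper bound shows that $g(k)^4/k^2\ge\exp\{-1/(2k)\}$.

With $y=1/\nu\in(0,1/2)$, $\chi$ is a constant multiple of
\[
\frac{k\,g(2k)g(3k)}{g(k)^4}\cdot\frac{(1-y)(1-3y/2)(1-2y/3)}{(1-2y)(1-y/2)} .
\]
By \eqref{eq:g}, the logarithmic derivative in $y$ of the first factor is at least
$19/24-y^2/2$. That of the second is
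$\sum_{n\ge1}\{2^n+2^{-n}-1-(3/2)^n-(2/3)^n\}y^{n-1}\ge-2/3$. Their sum is positive, so $\chi$
is strictly decreasing in $\nu$. Since $\chi(3)=9\pi^2/80>1$ and $\chi(4)=9625/(3072\pi)<1$,
the claim about $\nu^*$ follows.

Now $v_1^2$ is beta with parameters $(k,k)$, and $q$ is Dirichlet with parameters $(k,k,k)$. So
$\mu<\infty$ exactly when $\nu>1$, and under $\EE^*$ the vector $q$ is then Dirichlet with
parameters $(k+\frac12,k+\frac12,k-\frac12)$. By \eqref{eq:AB} and \eqref{eq:A2}, as
$a\downarrow0$,
\[
\frac{\pi\{\Lambda(a)-1\}}{2a^2}\to\EE^*\sum_{i<j}\sqrt{q_iq_j}-2\,\EE\,v_1v_2
=\frac{k}{g(k)^2}\Big(\frac{3k-1}{3k+1/2}-\frac{g(k)^4}{k^2}\Big).
\]
This limit is negative, because $\log\{(3k+1/2)/(3k-1)\}\ge(3/2)/(3k-1/4)>1/(2k)$. Thus
$\Lambda(a)<1$ for small $a>0$.

For large $a$, use \eqref{eq:infty} and the bound $\ell_x(v,w)\le2x\sqrt{1/v+1/w}$. Dominated
convergence, or Fatou's lemma if $B_1=\infty$, gives $a\{\Lambda(a)-1\}\to A_1-B_1/4$, with
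$A_1$ and $B_1$ as in \eqref{eq:A1B1}. A beta integral gives $A_1=8g(k)^2/\{\pi(\nu-1)\}$. If
$1<\nu\le2$, then $B_1=\infty$. If $\nu>2$, representing $q$ by independent gamma variables gives
\[
\frac\pi2B_1=g(3k)\Big(\frac{g(2k)}{g(k)^2}+\frac{2g(2k-1)}{g(k)g(k-1)}\Big)
=\frac{g(2k)g(3k)}{g(k)^2}\cdot\frac{(2\nu-3)(3\nu-2)}{(\nu-2)(2\nu-1)},
\]
so that $B_1/(4A_1)=\chi(\nu)$. Hence, for large $a$, $\Lambda(a)>1$ if $\nu>\nu^*$, and
$\Lambda(a)<1$ if $1<\nu<\nu^*$.

For (i), choose $0<a'<a''$ with $\Lambda(a')<1<\Lambda(a'')$. By \eqref{eq:Psi},
$\Psi(t,a')<\Psi(t,0)<\Psi(t,a'')$ for all small $t$. So $\Psi(t,a)=\Psi(t,0)$ for some
$a\in[a',a'']$, which is the claim for $\rho_0=\cos\pi t$. For (ii), choose $a_2<\epsilon$ and
$a_3>1/\epsilon$ at which $\Lambda<1$. Apply Lemma~\ref{lem:fold} with $a_1=0$, $a_4$ large and
$t$ small.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:mn}}

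\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:ght}:}]
Let $k=\nu/2\ge1$, so that $\mu<\infty$, and define $T(\theta,b)$ and $S(\theta,b)$ as before for
$C_{\mathrm{GHt}}(\cos\theta,(b,b),\nu)$. Both vanish at $\theta=0$. For $n\in\{2,3\}$, put
\[
\Xi_n=\min_z\sum_{i\le n}\frac{(W_i-z)^2}{W_i}=\sum_{i\le n}W_i-\frac{n^2}{\sum_{i\le n}W_i^{-1}} .
\]
Then $V_1^2$ is distributed as $\Xi_2$, and $(V_1^2-2V_1V_2V_3+V_2^2)/(1-V_3^2)=\Xi_3$.
Differentiating \eqref{eq:Lu} in $\rho$ gives
\[
\partial_\theta T=\frac1\pi\,\EE\exp\Big(-\frac{b^2\Xi_2}{1+\cos\theta}\Big),\qquad
\partial_\theta S\sim\frac{\mu\theta}\pi\,\EE^*\exp(-b^2\Xi_3/2)\quad(\theta\downarrow0),
\]
where the second limit is dominated by $\omega$. For $b$ in a compact interval and small $t$, the
profile $\Psi(t,b)$ is therefore well defined and continuous. It satisfies \eqref{eq:Psi} with
\[
\Lambda(b)=M_3/M_2^2,\qquad M_2=\EE\exp(-b^2\Xi_2/2),\qquad M_3=\EE^*\exp(-b^2\Xi_3/2).
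\]

Put $b^2=\gamma k$ with $\gamma\ge0$ fixed, and let $k\to\infty$. In the variables $z_i=1/W_i$,
$M_n$ is a Laplace integral with phase $\sum_i(z_i-\log z_i)+\gamma\,\Xi_n/2$, divided by the same
integral at $\gamma=0$. The phase has a unique, nondegenerate minimum at $(1,\dots,1)$ and tends to
infinity at the boundary, and the integrals converge at $k=1$. Laplace's method
\cite[Chapter~IX]{Wong2001} therefore justifies the following termwise expansion.

Write $z_i=\bar z(1+x_i/\sqrt k)$ with $\sum_ix_i=0$, and let $p_j=\sum_ix_i^j$. The mean $\bar z$
is gamma with shape and rate $nk$, and is independent of $x$. The density of $x$ is proportional to
\[
\prod_i(1+x_i/\sqrt k)^{k-1}=\exp\Big(-\frac{p_2}2+\frac{p_3}{3\sqrt k}+\frac{2p_2-p_4}{4k}+\cdots\Big).
\]
For $n=3$, symmetry lets us replace $\omega$ by $\frac13\sqrt{q_1q_2q_3}\sum_iq_i^{-1}$, which is
proportional to $1+p_2/(12k)+\cdots$. Finally, $b^2\Xi_n/2=y/\bar z$ with
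$y=(\gamma/2)(p_2-p_3/\sqrt k+p_4/k+\cdots)$. Averaging $\exp(-y/\bar z)$ over $\bar z$ gives
$\exp(-y)\{1+(y^2/2-y)/(nk)+\cdots\}$. The term of order $k^{-1/2}$ is odd in $x$, so
\[
M_n=(1+\gamma)^{-(n-1)/2}\Big(1+\frac{m_n(\gamma)-m_n(0)}k+o(1/k)\Big),
\]
where, with $h_2=1/2$ and $h_3=7/12$,
\[
m_n(\gamma)=\EE\Big[\frac12\Big(\frac13+\frac\gamma2\Big)^2p_3^2-\Big(\frac14+\frac\gamma2\Big)p_4
+h_np_2+\frac1n\Big(\frac{\gamma^2p_2^2}8-\frac{\gamma p_2}2\Big)\Big].
\]
In this expectation, $x$ is isotropic normal on $\sum_ix_i=0$ with variance $v=1/(1+\gamma)$. For
both values of $n$ we have $p_4=p_2^2/2$. The triple $(\EE p_2,\EE p_2^2,\EE p_3^2)$ equals
$(v,3v^2,0)$ for $n=2$ and $(2v,8v^2,4v^3)$ for $n=3$. With $s=1-v=\gamma v$, this gives
\[
m_2=-\frac{3v^2}8-\frac{3sv}4+\frac v2+\frac{3s^2}{16}-\frac s4,\qquad
m_3=\frac{v(2+s)^2}{18}-v^2-2sv+\frac{7v}6+\frac{s^2-s}3 .
\]
Hence $m_3-2m_2=5/36+s^2/24-s^3/18$, and
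\[
k\log\Lambda\big(\sqrt{\gamma k}\big)\to\frac{s^2(3-4s)}{72}=\frac{\gamma^2(3-\gamma)}{72(1+\gamma)^3}.
\]
Let $b_\pm=\sqrt{(3/2\pm\epsilon)\nu}$. For large $\nu$ we have $\Lambda(b_+)<1<\Lambda(b_-)$, and
so $\Psi(t,b_+)<\Psi(t,0)<\Psi(t,b_-)$ for all small $t$. Thus $\Psi(t,\cdot)$ takes the value
$\Psi(t,0)$ on $(b_-,b_+)$. It also takes each value strictly between $\Psi(t,0)$ and $\Psi(t,b_-)$
on both $(0,b_-)$ and $(b_-,b_+)$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:injective}:}]
We have $\Phi_2(x,0;r)=\Phi(x)/2+I(x,r)/(2\pi)$ \cite{Owen1956}, where
\[
I(x,r)=\int_0^{r/\sqrt{1-r^2}}\frac{\exp\{-x^2(1+y^2)/2\}}{1+y^2}\diff y .
\]
Since $V_1$ is symmetric, \eqref{eq:Lu} becomes $\tau=(2/\pi)\,\EE\,I(bV_1,\rho)$ and
$\rho_S=(6/\pi)\,\EE\,I(bV_1,\rho V_3)$. Thus $\tau=0$ at $\rho=0$, while $\partial_\rho\tau>0$ and
$\partial_b\tau<0$ on $(0,1)\times(0,\infty)$. Each level set of $\tau$ is consequently a graph
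over an interval of values of $b$. Spearman's rho is strictly monotone along it if
$\partial_b\rho_S/\partial_b\tau>\partial_\rho\rho_S/\partial_\rho\tau$ everywhere, so it suffices
to prove this inequality.

Let $f_\rho(v)=v/\sqrt{1-\rho^2v^2}$. The variable $|V_1|$ vanishes on $\{W_1=W_3\}$ and is constant
on the complement. For $x>0$, $-\partial_xI(x,r)$ is a concave function of $r/\sqrt{1-r^2}\ge0$ that
vanishes at zero. Also, $0<\partial_rI\le(1-r^2)^{-1/2}$, with equality at $x=0$. These facts give
\[
\frac{\partial_b\rho_S}{\partial_b\tau}\ge3\sqrt{1-\rho^2}\ \EE[f_\rho(V_3)\mid W_1\ne W_3],\qquad
\frac{\partial_\rho\rho_S}{\partial_\rho\tau}\le3\sqrt{1-\rho^2}\ \frac{\EE f_\rho(V_3)}{\PP\{W_1=W_3\}} .
\]
As $p\to0$, the last fraction tends to $f_\rho(1/2)$, and the conditional expectation tends to
$\{f_\rho(v')+f_\rho(v'')\}/2$, where $v'=1/\sqrt{2(1+w)}$ and $v''=w/(1+w)$. Both limits are
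uniform in $\rho\in[0,1]$, because $V_3$ takes finitely many values, all below $1$. The function
$f_\rho$ is convex on $[0,1)$ with slope at least $1$, and $v'+v''>1$ for $w>1$. So the limit of the
conditional expectation exceeds $f_\rho(1/2)$ by at least $(v'+v''-1)/2$, and the required
inequality holds for all small $p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Azzalini2014}
A.~Azzalini, \emph{The Skew-Normal and Related Families}, Cambridge University Press, 2014.

\bibitem{AC2003}
A.~Azzalini, A.~Capitanio, Distributions generated by perturbation of symmetry with emphasis on a
multivariate skew $t$-distribution, J. R. Stat. Soc. Ser. B 65 (2003) 367--389.

\bibitem{DM2005}
S.~Demarta, A.~J. McNeil, The $t$ copula and related copulas, Int. Stat. Rev. 73 (2005) 111--129.

\bibitem{HV2020}
A.~Heinen, A.~Valdesogo, Spearman rank correlation of the bivariate Student $t$ and scale mixtures
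of normal distributions, J. Multivariate Anal. 179 (2020) 104650.

\bibitem{HV2022}
A.~Heinen, A.~Valdesogo, The Kendall and Spearman rank correlations of the bivariate skew normal
distribution, Scand. J. Stat. 49 (2022) 1669--1698.

\bibitem{Lindskog2003}
F.~Lindskog, A.~McNeil, U.~Schmock, Kendall's tau for elliptical distributions, in: Credit Risk:
Measurement, Evaluation and Management, Springer, 2003, pp. 149--156.

\bibitem{Lu2024}
Y.~Lu, Kendall's tau and Spearman's rho for normal location-scale and skew-normal scale mixture
copulas, arXiv:2412.20013.

\bibitem{Owen1956}
D.~B. Owen, Tables for computing bivariate normal probabilities, Ann. Math. Statist. 27 (1956)
1075--1090.

\bibitem{Plackett1954}
R.~L. Plackett, A reduction formula for normal multivariate integrals, Biometrika 41 (1954)
351--360.

\bibitem{Wang2023}
K.~Wang, R.~B. Arellano-Valle, A.~Azzalini, M.~G. Genton, On the non-identifiability of unified
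skew-normal distributions, arXiv:2304.10445.

\bibitem{Wong2001}
R.~Wong, \emph{Asymptotic Approximations of Integrals}, SIAM, 2001.

\end{thebibliography}

\end{document}
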